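\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{The Minimax Rate of Federated Learning\\ for Every Law of Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
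Client availability in federated learning (FL) can be correlated across the population and over arbitrarily long times. Existing analyses give upper bounds for particular algorithms, and matching lower bounds are known only in special settings. We determine, up to logarithmic factors, the minimax error of smooth non-convex FL for \emph{every} probability law on participation schedules. No independence, stationarity or mixing is assumed. The error is given by a finite-dimensional game, in which the server estimates a sequence of population averages chosen by an adaptive analyst. We prove this in two models. In the first, the schedule is announced to the server and the gradient noise does not depend on it. In the second, the schedule is revealed online and the noise distribution may depend on past participation; this lower bound applies when the error is below the level of client heterogeneity. The lower bounds hold for all randomized algorithms. They rest on one fixed smooth instance that forces any algorithm to record in its iterate which clients it has used, and then reacts to that record in any prescribed way. As an application, we find the optimal rate when a random order of the clients is reused for any number of epochs.
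\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, $N$ clients cooperate to minimize
\begin{equation}
\textstyle f(x):=\frac1N\sum_{n=1}^N F_n(x),\qquad x\in\mathbb{R}^D.
\end{equation}
Client $n$ can sample stochastic gradients of its own smooth, possibly non-convex objective $F_n$, and it communicates with a server once per round. The error of an output $\hat x$ is $\norm{\nabla f(\hat x)}^2$.

\textbf{Arbitrary Participation.} Only some clients are available in each round, and the pattern can have long memory. A device may keep the same habits throughout training, and a server may draw one random order of the clients and reuse it. Wang and Ji \cite{wangji} analyzed a version of federated averaging (FedAvg) under general patterns, and collected the effect of participation on their upper bound in one term. They asked which patterns allow convergence, and whether the rates of idealized sampling can be retained.

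\textbf{Open Problem.} An upper bound for one algorithm cannot tell us whether a pattern is intrinsically hard, and long memory obstructs a general answer. The objectives are fixed before the schedule is drawn, so a random schedule can be much better than a worst-case one. However, the iterates depend on which clients were used, and this carries information about who comes next. Two questions arise:\\
\emph{1. What is the smallest error that any algorithm can guarantee under a given participation law?}\\
\emph{2. How much can a fixed objective learn about the schedule from the iterates, and use against the algorithm?}

\begin{table}[t]
\centering\small
\caption{Scope of results for smooth non-convex objectives. The assumptions differ between rows.}
\label{tab}
\begin{tabular}{llll}
\toprule
Work & Participation & Upper bound in terms of & Lower bound\\
\midrule
Wang and Ji \cite{wangji} & any schedule & bias over a window & noise term only\\
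You and Pu \cite{youpu} & any schedule & maximum and mean delay & none\\
Even \cite{even} & Markov chain & mixing or hitting time & span methods, not matching\\
Tyurin \cite{tyurin} & given worker speeds & a recursion on the speeds & zero-respecting methods\\
Peng et al.\ \cite{peng} & chosen by the server & $\sqrt N$ & all algorithms\\
\midrule
Theorem~\ref{thm:an} & every law, announced & game value $\R^{\rm an}$ & all algorithms, up to logs\\
Theorem~\ref{thm:on} & every law, online & game value $\R^{\rm on}$ & all algorithms, up to logs\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Our Contributions.} We answer the second question, and use the answer to address the first (Table~\ref{tab}).
\begin{itemize}
\item We show that a fixed instance can simulate \emph{any} adaptive analyst who sees all the clients that were used in earlier steps. The simulation costs one logarithmic factor (Proposition~\ref{prop:sim}).
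\item We deduce that, for every participation law, FL is equivalent to a mean-estimation game (Theorems~\ref{thm:an} and~\ref{thm:on}). The game involves neither the objectives nor the dimension, and it accounts jointly for participation, heterogeneity, noise and local steps.
\item We solve a family of laws with long memory. If a random order of the clients is redrawn every $W$ epochs and the noise is small, the optimal error after $E$ epochs scales as $1/(E(1+(N/W)^{1/3}))$, up to logarithms (Corollary~\ref{cor}).
\end{itemize}

\textbf{Related Work.} Upper bounds under general participation appear in \cite{wangji,gu,crawshaw,youpu}. Tyurin \cite{tyurin} obtains tight bounds for arbitrary worker speeds, without a bound on heterogeneity. Random speeds are treated there by conditioning, so the hard instance knows the realized schedule. Even \cite{even} studies sampling along a Markov chain. Peng et al.\ \cite{peng} prove that the factor $\sqrt N$ is necessary for individually smooth finite sums with exact gradients. Like them, we spread each hidden direction weakly over the clients. Their stages are independent of one another, whereas ours must react to the algorithm.

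Our algorithm is SPIDER \cite{fang} with the nested or tree-shaped estimator of \cite{zhou,arora}. One round of our game is essentially the estimation problem of Chen, Valiant and Valiant \cite{cvv}. Analysts who identify the samples behind earlier answers come from adaptive data analysis \cite{hardt,steinke}. Objectives that make gradient descent memorize its sample appear in \cite{schliserman}; we need this effect for every algorithm. Chains of hidden directions, random rotations and rarely revealed gradient components come from \cite{carmon,arjevani}.

\section{Variance Reduction Along a Chain of Polls}

A \emph{schedule} $\mathcal A=(A_1,\dots,A_T)$ lists the available clients $A_t\subseteq[N]$ of each round. It is drawn from an arbitrary known law, after the objectives have been fixed. Each available client performs $I$ local steps. We call a triple $(t,n,i)$ with $n\in A_t$ and $i\in[I]$ a \emph{slot}. In one slot, the client evaluates its stochastic gradient $g_n$ at two points, with fresh randomness for each. The slot $(t,n,i)$ \emph{precedes} $(t',n',i')$ if $t<t'$, or if $(t,n)=(t',n')$ and $i<i'$.

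An algorithm chooses the two points of a slot as any measurable function of its random bits, its knowledge of the schedule, and the answers in preceding slots. Its output may depend on all answers. This covers local updates, amplification, control variates and client selection.

A \emph{poll} is a nonempty set $B$ of slots. Its \emph{count vector} $m$ lists the number $m_n$ of slots of each client. \emph{Weights} for the poll are a vector $w\in\mathbb R^N$ with $\sum_n w_n=1$, and $w_n=0$ whenever $m_n=0$. A \emph{chain} is a sequence of polls in which every slot of one poll precedes every slot of the next.

Algorithm~\ref{alg} takes one step per poll. The number of steps $K$ is a power of two. We set $\ell_0=K$, and for $0<k<K$ we let $\ell_k$ be the largest power of two dividing $k$. Poll $k$ estimates the change of the gradient over the last $\ell_k$ steps.

\begin{algorithm}[h]
\caption{Variance reduction along a chain $B_0,\dots,B_{K-1}$ with weights $w_0,\dots,w_{K-1}$}\label{alg}
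$x_0\leftarrow0$, \ $G_{-K}\leftarrow0$, \ $\epsilon\leftarrow\sqrt{L\F/K}$\;
\For{$k=0,\dots,K-1$}{
In each of its slots in $B_k$, client $n$ computes $g_n(x_k)-g_n(x_{k-\ell_k})$, or just $g_n(x_0)$ if $k=0$\;
$\hat\Delta_n\leftarrow$ the average of the results of client $n$\;
$G_k\leftarrow G_{k-\ell_k}+\sum_n w_{k,n}\hat\Delta_n$\;
$x_{k+1}\leftarrow x_k-(\epsilon/L)\,G_k/\norm{G_k}$, with any unit vector as the direction if $G_k=0$\;
}
\textbf{Output} $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$\;
\end{algorithm}

\section{Convergence Analysis and Main Result}

An \emph{instance} consists of objectives and stochastic gradients, in any finite dimension, that satisfy the assumptions of \cite{wangji}. Throughout, $L,\F,\sigma>0$ and $d\ge0$.

\begin{assumption}[Smoothness]
Each $\nabla F_n$ is $L$-Lipschitz, and $f(0)-\inf f\le\F$.
\end{assumption}
\begin{assumption}[Noise]\label{as:noise}
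$\E g_n(x)=\nabla F_n(x)$ and $\E\norm{g_n(x)-\nabla F_n(x)}^2\le\sigma^2$ for all $x,n$.
\end{assumption}
\begin{assumption}[Divergence]
$\norm{\nabla F_n(x)-\nabla f(x)}\le d$ for all $x,n$.
\end{assumption}

We consider two models.
\begin{itemize}
\item \textbf{Announced.} The algorithm sees $\mathcal A$ at the start, as when the server draws the schedule itself. The distribution of $g_n(x)$ depends only on $(n,x)$.
\item \textbf{Online.} In round $t$ the algorithm sees only $A_{\le t}=(A_1,\dots,A_t)$. The distribution of $g_n(x)$ may also depend on $A_{\le t}$, and Assumption~\ref{as:noise} holds for each value of $A_{\le t}$.
\end{itemize}

\textbf{The Game.} Let $\mathcal S$ be the set of positive semidefinite $N\times N$ matrices with diagonal entries at most one, and let $\bar w=(1/N,\dots,1/N)$. For $\Sigma\in\mathcal S$, define
\begin{equation}
\Ls_h(\Sigma;m,w):=h^2(w-\bar w)^\top\Sigma(w-\bar w)+\sigma^2\!\!\sum_{n:\,m_n>0}\frac{w_n^2}{m_n},
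\qquad \Ls_h^*(\Sigma;m):=\min_w\Ls_h(\Sigma;m,w).
\end{equation}
This is the mean squared error of estimating the average of $N$ vectors with Gram matrix $h^2\Sigma$ from noisy samples. For given $K$, we put $\epsilon^2=L\F/K$, $h_0=d$, and $h_k=\min\{d,\ell_k\epsilon\}$ for $k\ge1$.

A \emph{rule} maps each schedule to a chain of some length $\hat K\le K$, with count vectors $m_0,m_1,\dots$. The chain is \emph{complete} if $\hat K=K$. The model determines which rules are allowed, and the \emph{view} $\V_k$ that the opponent has before poll $k$.
\begin{itemize}
\item In the announced model, every rule is allowed, and $\V_k=(m_0,\dots,m_{k-1})$.
\item In the online model, a rule picks rounds $0=t_{-1}<t_0<t_1<\cdots$, and the decision whether $t_k=t$ depends only on $A_{\le t}$. Poll $k$ consists of all slots in rounds $t_{k-1}+1,\dots,t_k$, and $\V_k=(t_0,\dots,t_{k-1},A_{\le t_{k-1}})$.
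\end{itemize}
A \emph{plan} is a distribution over rules, together with weights $w_k$ given as a function of $\V_{k+1}$. It is a \emph{$p$-plan} if its chain is complete with probability at least $p$. An \emph{analyst} assigns a matrix $\Sigma(\V)\in\mathcal S$ to each view. We define
\begin{align}
\delta_p^2(K)&:=\inf_{p\text{-plans}}\ \max_{\text{analysts}}\ 
\frac{\E\sum_{k<\hat K}\ell_k\,\Ls_{h_k}(\Sigma(\V_k);m_k,w_k)}{\sum_{k<K}\ell_k},\label{eq:game}\\
\R_p&:=\min\Big\{L\F,\ \min_{K\in\{1,2,4,\dots\}}\max\Big\{\frac{L\F}{K},\ \delta_p^2(K)\Big\}\Big\},
\end{align}
with $\inf\emptyset=\infty$. We write $\R_p^{\rm an}$ and $\R_p^{\rm on}$ for the two models. Fix $p\in(0,1]$ and $\alpha\in(0,1)$, and let
\[
J:=\Big\lceil\log_2\frac{2NIT\,(1+L\F/\sigma^2)}{\alpha}\Big\rceil .
\]
The letters $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Announced schedules]\label{thm:an}
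For every participation law, the following hold in the announced model.
\begin{enumerate}
\item[(a)] There is an algorithm that, on every instance, achieves $\norm{\nabla f(\hat x)}^2\le 64J^2\R_p^{\rm an}/\alpha^2$ with probability at least $p-\alpha$.
\item[(b)] For every algorithm, there is an instance on which $\norm{\nabla f(\hat x)}^2\le c\,\R_p^{\rm an}/J$ has probability less than $p+\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Online schedules]\label{thm:on}
For every participation law, statement (a) holds in the online model with $\R_p^{\rm on}$ in place of $\R_p^{\rm an}$. So does statement (b), provided that $N\ge2$ and $\R_p^{\rm on}\le d^2/4$.
\end{theorem}

Thus the minimax error at confidence level $p$ lies between $c\R_{p-\alpha}/J$ and $64J^2\R_{p+\alpha}/\alpha^2$. The condition on $d$ in Theorem~\ref{thm:on} says that the gradient norm sought is smaller than the divergence between clients. This is the regime in which biased participation matters.

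Both lower bounds follow from one statement. A \emph{test} has an accuracy $\epsilon>0$ and $K'\ge1$ stages. Stage $k$ has a power of two $\ell_k$ and a number $h_k\in[0,d]$, with $h_k\le\ell_k\epsilon$ if $k\ge1$. It also has a matrix $\Sigma_k(m_0,\dots,m_{k-1};P)\in\mathcal S$, which may depend in any way on the earlier count vectors and on a prefix $P$ of a schedule. A schedule \emph{passes} the test if it has a chain $B_0,\dots,B_{K'-1}$ and prefixes $P_0=\emptyset,P_1,\dots,P_{K'-1}$, where $P_k$ includes all rounds of $B_{k-1}$, such that
\begin{equation}\label{eq:acc}
\Ls^*_{h_k}\big(\Sigma_k(m_0,\dots,m_{k-1};P_k);m_k\big)\le\epsilon^2\qquad\text{for all }k.
\end{equation}
In a test or in the game, we call a poll \emph{accurate} if its value of $\Ls^*$ is at most $\epsilon^2$.

\begin{proposition}[A fixed instance can run any test]\label{prop:sim}
Consider a test, and put $K=L\F/\epsilon^2$. Suppose that $K'\le2K$, $\max_k\ell_k\le2^J$ and $\sum_k\ell_k\le4KJ$. For every algorithm, even one that sees $\mathcal A$ in advance, there is an instance with noise as in the online model such that
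\[
\Pr\big\{\norm{\nabla f(\hat x)}^2\le c\,\epsilon^2/J\big\}\le\Pr\{\mathcal A\text{ passes the test}\}+\alpha .
\]
If the test ignores the prefixes, then the noise does not depend on the schedule.
\end{proposition}

\begin{proof}[Proof Sketch]
In Algorithm~\ref{alg}, the Gram matrices of the gradient differences define an analyst. This gives the upper bounds. Conversely, if the value of the game is large, the minimax theorem yields a test that is passed with probability less than $p$.

To run a test, we arrange all its histories in a tree. At each node, the descent direction is the average of client vectors with the Gram matrix that the test prescribes. An algorithm can align with this direction only by combining an accurate set of samples. When it does, the oracle returns the next direction with a tiny tag that names this set. The tag is small enough to be covered by the noise allowance.

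The main difficulty is to let a smooth function read the tag without its gradient showing how to remove it. We enlarge the tag through $J$ quadratic programs over cones, whose solutions never involve a tag that is absent from their input (Lemma~\ref{lem:cone}). This holds for arbitrary linear combinations of tags, so averaging does not erase them. The enlarged tag selects the next node. The full proofs are in Appendix~\ref{app}.
\end{proof}

\section{Interpreting and Applying the Characterization}

\subsection{Discussion on $\delta_p^2(K)$: Adaptive Questions}

For every positive semidefinite $M$, Nesterov \cite{nesterov} proved that $\max_{\Sigma\in\mathcal S}\ip{\Sigma,M}\le\frac\pi2\max_{s\in\{\pm1\}^N}s^\top Ms$. Applied at each view, this shows that restricting the analyst to matrices $ss^\top$ changes \eqref{eq:game} by a factor of at most $\pi/2$. The game is therefore a sequence of yes/no surveys. The analyst picks a subset of the clients, and the server must estimate its share of the population from whoever shows up next.

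The participation term of \cite{wangji} bounds the bias of the realized weights at the worst point $x$. In effect, the subset is then picked \emph{after} the poll. In \eqref{eq:game}, it is picked after all earlier polls but before the current one. Our theorems show that this order of play gives the minimax rate.

\subsection{Reusing a Random Order}

Let one client participate in each round, for $E\ge2$ epochs of $N$ rounds. Within an epoch, the clients follow a uniformly random permutation. It is redrawn every $W$ epochs, where $W$ divides $E$. The noise does not depend on the schedule. All these laws are regularized in the sense of \cite{wangji}, and the bound proved there contains the term $L\F/E$ for every $W$. The shuffled variance reduction methods of \cite{medyakov} have the same term.

\begin{corollary}\label{cor}
Let $K_*=E\,(1+(N/W)^{1/3})$. Suppose that $N\ge C$, $d^2\ge NL\F$ and $\sigma^2/I\le L\F/K_*$.
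\begin{enumerate}
\item[(a)] Without advance knowledge of the schedule, Algorithm~\ref{alg} achieves $\norm{\nabla f(\hat x)}^2\le CJ^2L\F/(\alpha^2K_*)$ with probability at least $1-\alpha$.
\item[(b)] For every algorithm, with or without such knowledge, there is an instance on which $\norm{\nabla f(\hat x)}^2\ge cL\F/(JK_*)$ with probability at least $1-\alpha$.
\end{enumerate}
\end{corollary}

For a single shuffle, $W=E$, the optimal error is $L\F/(E+N^{1/3}E^{2/3})$ up to logarithms. A random order therefore wears out. It gives a polynomial advantage at first, and the advantage is gone after $N$ epochs, although the objectives were fixed before the order was drawn.

\section{Discussions and Insights}

\textbf{Local Updates and Client State.} Algorithm~\ref{alg} keeps no state at the clients between rounds. In the online model, it uses the $I$ local steps only to average noise. Under the conditions of Theorem~\ref{thm:on}, no participation law lets local updates or client memory improve the worst-case error by more than logarithmic factors.

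\textbf{Other Architectures.} The proof of Theorem~\ref{thm:an} uses only that precedence is a strict partial order. It therefore applies to every random oracle graph \cite{woodworth} of bounded size, with $IT$ and $NIT$ replaced by the largest number of slots. This includes random delays and random communication networks.

\textbf{What Remains Open.} Suppose that the server is online \emph{and} the noise does not depend on the schedule. Up to logarithms, the minimax error then lies between $\R^{\rm an}$ and $\R^{\rm on}$. It equals $\R^{\rm an}$ whenever a near-optimal announced plan can be run without looking ahead, as in Corollary~\ref{cor}, but we do not determine it in general. Our lower bounds need $\sigma>0$, although polynomially small noise suffices, and they use a very large dimension. We also do not claim that the game can be solved efficiently for every law.

\section{Conclusion}

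We have shown that smooth non-convex FL is equivalent, up to logarithmic factors, to a game of adaptive mean estimation. The equivalence holds for every participation law, because a fixed instance can learn which clients an algorithm has used. The rate for a new participation pattern can now be found by exhibiting a plan and a test, without constructing any objective function.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
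\bibitem{cvv} J. Chen, G. Valiant, and P. Valiant. Worst-case analysis for randomly collected data. In \emph{NeurIPS}, 2020.
\bibitem{crawshaw} M. Crawshaw and M. Liu. Federated learning under periodic client participation and heterogeneous data: A new communication-efficient algorithm and analysis. In \emph{NeurIPS}, 2024.
\bibitem{even} M. Even. Stochastic gradient descent under Markov-chain sampling schemes. In \emph{ICML}, 2023.
\bibitem{fang} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{gu} X. Gu, K. Huang, J. Zhang, and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. In \emph{NeurIPS}, 2021.
\bibitem{hardt} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.
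\bibitem{lw} N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
\bibitem{medyakov} D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov. Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling. arXiv:2502.14648, 2025.
\bibitem{nesterov} Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9, 1998.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{schliserman} M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.
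\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\bibitem{steinke} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.
\bibitem{tyurin} A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.
\bibitem{wangji} S. Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. In \emph{NeurIPS}, 2022.
\bibitem{woodworth} B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In \emph{NeurIPS}, 2018.
\bibitem{youpu} R. You and S. Pu. FedSUM family: Efficient federated learning methods under arbitrary client participation. arXiv:2512.18275, 2025.
\bibitem{zhou} D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. In \emph{NeurIPS}, 2018.
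\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

\subsection{Preliminaries}

All constants in $\mathcal O(\cdot)$ are absolute. A chain has at most $IT$ polls, and $\Ls_h^*(\Sigma;m)$ is non-increasing in $m$. The sequence in Algorithm~\ref{alg} satisfies $\sum_{k<K}\ell_k=K(1+\frac12\log_2K)$. We fix a smooth function $\Gamma:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$. We write $\nabla_2$ for the gradient in the second argument.

We use the following form of the minimax theorem \cite{sion}. Let $X$ be convex and let $Y$ be compact and convex. If $\Phi(x,y)$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$, then $\inf_X\max_Y\Phi=\max_Y\inf_X\Phi$.

\subsection{Lemmas}

\begin{lemma}\label{lem:dual}
In either model, suppose that $\delta_p^2(K)>\epsilon^2=L\F/K$. Then there is an analyst against which every rule that selects only accurate polls is complete with probability less than $p$.
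\end{lemma}
\begin{proof}
There are finitely many rules and views. The distributions $\mu$ over rules that are complete with probability at least $p$ form a convex set. If it is empty, any analyst works.

Otherwise, let $\Phi(\mu,w,\Sigma)$ be the ratio in \eqref{eq:game}. It is convex in the weight map $w$ and affine in the analyst $\Sigma$, and the analysts form a compact convex set. Since $\V_{k+1}$ determines $\V_k$ and $m_k$, the infimum over $w$ simply replaces $\Ls$ by $\Ls^*$. The result is linear in $\mu$, and concave and upper semicontinuous in $\Sigma$. Two applications of the minimax theorem give
\[
\delta_p^2(K)=\inf_\mu\max_\Sigma\inf_w\Phi=\max_\Sigma\inf_\mu\inf_w\Phi .
\]
Take a maximizing analyst. A rule that selects only accurate polls has $\inf_w\Phi\le\epsilon^2$, so it is not among the admissible $\mu$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $H_1,H_2,\dots$ be finitely many functions of separate vector variables $\zeta_1,\zeta_2,\dots$. Suppose that $H_k(0)=0$, $\nabla H_k(0)=0$, and $\nabla H_k$ is $\Lambda$-Lipschitz. Put $t_k=\sum_{i\ge k}\norm{\zeta_i}^2$ and $H=\sum_k\Gamma(t_k)H_k(\zeta_k)$. Then $|H|\le C\Lambda$, $\norm{\nabla H}\le C\Lambda$, the gradient $\nabla H$ is $C\Lambda$-Lipschitz, and
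\[
\nabla_{\zeta_k}H=\Gamma(t_k)\nabla H_k(\zeta_k)+\mu_k\zeta_k\qquad\text{with }|\mu_k|\le C\Lambda .
\]
\end{lemma}
\begin{proof}
At a given point, only the indices with $t_k\le9$ contribute to $H$ and its derivatives. They form a final segment, on which $\sum\norm{\zeta_k}^2\le9$. We have $|H_k|\le\Lambda\norm{\zeta_k}^2$, $\norm{\nabla H_k}\le\Lambda\norm{\zeta_k}$ and $\mu_k=2\sum_{i\le k}\Gamma'(t_i)H_i$, and $\mu_k$ vanishes outside that segment. This gives all claims except the Lipschitz bound.

The gradient is locally Lipschitz. Almost everywhere, the second derivative along a unit vector $(\omega_k)$ has absolute value at most
\[
C\Lambda\sum_{k:\,t_k\le9}\big(\norm{\omega_k}^2+\norm{\zeta_k}\norm{\omega_k}+\norm{\zeta_k}^2\big)\le C\Lambda.\qedhere
\]
\end{proof}

For the next lemma, partition a finite index set into families. Take orthonormal vectors, one vector $e_\iota$ per index and one vector $o$ per family. Let $Z_\kappa r=\sum_\iota r_\iota(e_\iota+\sqrt\kappa\,o_{\text{family of }\iota})$, so that
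\[
\textstyle\norm{Z_\kappa r}^2=\norm r^2+\kappa\sum_{\text{families}}\big(\sum_{\iota\in\text{family}}r_\iota\big)^2 .
\]

\begin{lemma}\label{lem:cone}
Let $Z=Z_\kappa$ and $Z'=Z_{\kappa'}$ with $0\le\kappa'\le\kappa$, and define
\begin{equation}\label{eq:amp}
H(y,y')=\max_{r,r'\ge0}\Big\{\ip{y,Zr}+\ip{y',Z'r'}-\tfrac12\norm{Zr}^2-\tfrac12\norm{Z'r'}^2+\tfrac12\ip{Z'r,Z'r'}\Big\}.
\end{equation}
\begin{enumerate}
\item[(a)] The maximizer is unique, and $\nabla H=(Zr,Z'r')$ is $2$-Lipschitz. Both $H$ and $\nabla H$ vanish at zero.
\item[(b)] Let $y=Za$ and $y'=Z'a'$, with coefficients of any sign. If $a_\iota=a'_\iota=0$, then $r_\iota=r'_\iota=0$. Likewise, if $a_\iota=0$, then the projection of $Za$ onto the cone $\{Zr:r\ge0\}$ has coefficient zero at $\iota$.
\item[(c)] Suppose that $\kappa'=\kappa/4$ or $(\kappa,\kappa')=(1/Q,0)$. If $a\ge0$ has at most $Q$ nonzero entries in each family and $\norm{Za}=1$, then $\norm{\nabla_2H(Za,0)}\ge1/8$.
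\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\norm{Z'r}\le\norm{Zr}$, the quadratic part is $\frac12$-strongly concave in $(Zr,Z'r')$. Hence $H$ is the conjugate of a $\frac12$-strongly convex function, whose minimum value $0$ is attained at zero.

(b) Fix a family, and let a bar denote the sum over it. The optimality conditions are
\begin{align*}
r_\iota&=(a_\iota+\tfrac12r'_\iota+\mu)_+,&\mu&=\kappa(\bar a-\bar r)+\tfrac12\kappa'\bar r',\\
r'_\iota&=(a'_\iota+\tfrac12r_\iota+\mu')_+,&\mu'&=\kappa'(\bar a'-\bar r'+\tfrac12\bar r).
\end{align*}
If $\mu>0$, summing the first line gives $\bar r\ge\bar a+\frac12\bar r'$. Then $\mu\le\frac12(\kappa'-\kappa)\bar r'\le0$, a contradiction. If $\mu'>0$, summing the second line gives $\bar r'\ge\bar a'+\frac12\bar r$, so $\mu'\le0$, again a contradiction. Thus $\mu,\mu'\le0$. When $a_\iota=a'_\iota=0$, we get $r_\iota\le r'_\iota/2\le r_\iota/4$, so both vanish.

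The projection satisfies $r_\iota=(a_\iota+\mu)_+$ with $\mu=\kappa(\bar a-\bar r)$, and the same argument gives $\mu\le0$.

(c) For $y'=0$, maximizing over $r'$ gives $r'=r/2$. The feasible pair $(a,0)$ shows that $\frac12\le H(Za,0)\le\ip{Za,Zr}\le\norm{Zr}$. We also have $\norm{Z'r}\ge\norm{Zr}/2$. This is immediate if $\kappa'=\kappa/4$. In the other case, it follows from (b) and the Cauchy--Schwarz inequality. Hence $\norm{Z'r'}\ge1/8$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sim}}

We work in units where the accuracy is one, and rescale at the end. Let $Q=2NIT$, which bounds the number of queries. Put $\varsigma=\sigma/\epsilon$ and $\beta=\varsigma\sqrt{\alpha/Q}$. Let $\kappa_i=4^{J-1-i}/Q$ for $0\le i<J$, and let $\kappa_J=0$ and $\kappa_{-1}=\kappa_0$. Since $K/\varsigma^2=L\F/\sigma^2$, the definition of $J$ gives
\begin{equation}\label{eq:kappa}
\kappa_0\ge1/2,\qquad K/\kappa_0\le4\beta^2 .
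\end{equation}

\textbf{Step 1: The tree and its vectors.}
Fix an integer $N_0\ge\max\{3Q^2/\alpha,\,J\varsigma^2/\beta^2\}$. A \emph{ticket} of client $n$ is an element $\tau$ of $\{n\}\times[N_0]$. It will identify one sample. For a set $b$ of tickets, let $m(b)_n$ be half the number of tickets of client $n$ in $b$, rounded up.

Consider the finite tree of depth $K'$ in which the children of a node $v$ are all triples $(v,b,P)$, where $b$ is a nonempty set of tickets and $P$ is a prefix of a schedule. Let $v$ have depth $k<K'$, with ticket sets $b_0,\dots,b_{k-1}$ on its path and last prefix $P$ (empty for the root). Put $\Sigma_v=\Sigma_k(m(b_0),\dots,m(b_{k-1});P)$, extending the test arbitrarily where it is undefined. Take vectors with Gram matrix $(h_k/\epsilon)^2\Sigma_v$ and subtract their mean. The resulting vectors $\xi_{v,n}$ satisfy
\begin{equation}\label{eq:xi}
\sum_n\xi_{v,n}=0,\qquad\norm{\xi_{v,n}}\le\frac{2h_k}{\epsilon},\qquad
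\Big\lVert\sum_nw_n\xi_{v,n}\Big\rVert^2=\frac{h_k^2}{\epsilon^2}(w-\bar w)^\top\Sigma_v(w-\bar w)
\end{equation}
whenever $\sum_nw_n=1$.

To each non-leaf node $v$ we attach the following spaces, all mutually orthogonal.
\begin{itemize}
\item $Y_v$ is spanned by the $\xi_{v,n}$ and by orthonormal vectors that are orthogonal to them: $u_v$, one $\nu_{v,\tau}$ per ticket, and one $e_{v',-1}$ per child $v'$. We also write $o_{v,-1}=u_v$.
\item $X_{v,i}$, for $0\le i\le J$, has an orthonormal basis consisting of $o_{v,i}$ and one $e_{v',i}$ per child $v'$.
\end{itemize}
For a ticket $\tau$ of client $n$, a child $v'$ of $v$, and $-1\le i\le J$, define
\[
s_{v,\tau}=u_v+\xi_{v,n}+\varsigma\nu_{v,\tau},\qquad z_{v',i}=e_{v',i}+\sqrt{\kappa_i}\,o_{v,i}.
\]
We call $s_{v,\tau}$ a \emph{sample} of $v$ and $z_{v',i}$ a \emph{key} of $v'$. The set $\mathcal Z$ of all samples and keys is linearly independent, because each has a coordinate of its own. For $x\in\spn\mathcal Z$, let $\supp x\subseteq\mathcal Z$ be the set of vectors with nonzero coefficient in $x$.

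\textbf{Step 2: The objectives.}
Let $Y_k$ and $X_{k,i}$ be the sums of $Y_v$ and $X_{v,i}$ over the nodes of depth $k$. We number the \emph{blocks}
\[
Y_0,\ X_{0,0},\dots,X_{0,J},\ Y_1,\ X_{1,0},\dots,\ X_{K'-1,J}
\]
by $j=1,\dots,M$, and call their sum $\mathcal H$. The block $Y_k$ has \emph{radius} $\ell_k$. The block $X_{k,i}$ has radius $\max\{1,2^{-i}\ell_k,2^{i-J}\ell_{k+1}\}$, where $\ell_{K'}=1$. Write $\lambda_j$ for the radius of block $j$. Adjacent radii differ by a factor of at most two, $X_{k-1,J}$ and $Y_k$ have equal radii, and $\sum_j\lambda_j\le CKJ$.

For $x=(x_j)\in\mathcal H$, put $y_j=x_j/\lambda_j$. We add a fictitious block $0$, frozen at a unit vector $y_0=e_{\mathrm{root},J}$, and we put $y_{M+1}=0$.

For an $X$ block, let $\mathcal C_j$ be the cone generated by its keys. For a $Y$ block, let $\mathcal C_j=\{0\}$. Any two vectors of $\mathcal C_j$ have a nonnegative inner product. Let $\Pi_j$ be the projection onto $\mathcal C_j$, and define
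\[
\Psi_j(y)=\tfrac12\norm y^2-\max_{\omega\in\mathcal C_j,\ \norm\omega\le1}\big\{\ip{\omega,y}-\tfrac14\norm\omega^2\big\}.
\]
Then $\Psi_j\ge-\frac12$, the gradient $\nabla\Psi_j$ is $3$-Lipschitz, and
\begin{equation}\label{eq:psi}
\nabla\Psi_j(y)=\begin{cases}y-2\Pi_jy&\text{if }\norm{\Pi_jy}\le1/2,\\ y-\Pi_jy/\norm{\Pi_jy}&\text{otherwise.}\end{cases}
\end{equation}
The vector $y-\Pi_jy$ is orthogonal to $\Pi_jy$ and lies in the polar cone. In the first case of \eqref{eq:psi}, we therefore have
\begin{equation}\label{eq:empty}
\norm{\nabla\Psi_j(y)}=\norm y,\qquad\ip{\omega,\nabla\Psi_j(y)}\le0\quad\text{for all }\omega\in\mathcal C_j .
\end{equation}

We couple $y$ in block $j-1$ to $y'$ in block $j$ by a function $H_j(y,y')$ of one of three types. The sums run over the nodes $v$ of depth $k$.
\begin{itemize}
\item \emph{Sampling}, if block $j$ is $Y_k$. Here $H_j=\sum_v\ip{e_{v,J},y}\ip{u_v,y'}$.
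\item \emph{Gate}, if block $j$ is $X_{k,0}$. With $y_v$ the component of $y$ in $Y_v$ and $\theta_v=\ip{o_{v,0},y'}$, we set
\[
H_j=\tfrac12\sum_v\chi_v^2,\qquad\chi_v=\Big(\ip{u_v,y_v}+\theta_v-0.9\sqrt{\norm{y_v}^2+\theta_v^2}\Big)_+ .
\]
\item \emph{Cone}, if block $j$ is $X_{k,i}$ with $i\ge1$. Here $H_j$ is \eqref{eq:amp} with $(\kappa,\kappa')=(\kappa_{i-1},\kappa_i)$, where siblings form a family.
\end{itemize}
Each $H_j$ vanishes at zero together with its gradient, and has a $C$-Lipschitz gradient. For a gate, put $\zeta=(y_v,\theta_v)$. The gradient of $\frac12\chi_v^2$ is $\chi_v\cdot\big((u_v,1)-0.9\zeta/\norm\zeta\big)$. It is $C$-Lipschitz because $\chi_v$ is $3$-Lipschitz and $\chi_v\le\norm\zeta$.

We divide the couplings with $j\ge2$ into \emph{groups}. Sampling couplings of equal radius form one group, and every other coupling is a group by itself. Let $\Theta_1=1$. For $j\ge2$, let $\Theta_j=\Gamma\big(\sum_i(\norm{y_{i-1}}^2+\norm{y_i}^2)\big)$, where $i$ runs over the members of the group of $j$ with $i\ge j$. For a small absolute constant $\gamma\in(0,1)$, define
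\[
\tilde f(x)=\sum_{j=1}^M\lambda_j\big[\Psi_j(y_j)-\gamma\,\Theta_jH_j(y_{j-1},y_j)\big].
\]
We obtain $\tilde F_n$ by replacing each $u_v$ with $u_v+\xi_{v,n}$ in the sampling couplings only. We obtain $\tilde F_\tau$ in the same way with $s_{v,\tau}$. By \eqref{eq:xi}, $\tilde f=\frac1N\sum_n\tilde F_n$.

\textbf{Step 3: Regularity.}
We apply Lemma~\ref{lem:cut} to each group. The constants do not depend on $\gamma$.

In $\tilde F_n$, a sampling group of radius $\ell$ has $\Lambda\le1+2\ell$. Multiplying by $\ell$ and substituting $y=x/\ell$ divides the Lipschitz constant of its gradient by $\ell$. The other groups have $\Lambda\le C$, and the coupling $j=1$ is linear. Each block meets at most two groups. Using also $\Psi_1-\gamma H_1\ge-\frac12$, we obtain
\begin{equation}\label{eq:smooth}
\nabla\tilde F_n\text{ is $C$-Lipschitz},\qquad\tilde f(0)-\inf\tilde f\le CKJ .
\end{equation}

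Let $\E_\tau$ denote the average over the tickets $\tau$ of client $n$. The functions $\tilde F_n-\tilde f$, $\tilde F_\tau-\tilde F_n$ and $\E_\tau\tilde F_\tau-\tilde F_n$ consist of sampling couplings only. In them, $u_v$ is replaced by vectors of norm at most $2d/\epsilon$, $\varsigma$ and $\varsigma/\sqrt{N_0}$, respectively. The coupling $j=1$ and the at most $J+1$ sampling groups act on disjoint blocks. Hence
\begin{equation}\label{eq:het}
\norm{\nabla\tilde F_n-\nabla\tilde f}\le\frac{C\sqrt J\,d}{\epsilon},\qquad
\norm{\nabla\tilde F_\tau-\nabla\tilde F_n}\le C\sqrt J\varsigma,\qquad
\norm{\E_\tau\nabla\tilde F_\tau-\nabla\tilde F_n}\le C\beta .
\end{equation}

Finally, write $\nabla_{x_j}\tilde f=\nabla\Psi_j(y_j)-\gamma\rho_j$. The bound and the formula for the gradient in Lemma~\ref{lem:cut} give
\begin{align}
\norm{\rho_j}&\le C\min\{1,\ \norm{y_{j-1}}+\norm{y_j}+\norm{y_{j+1}}\},\label{eq:rho1}\\
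\rho_j&=\nabla_2H_j(y_{j-1},0)+\mathcal O(\norm{y_j}+\norm{y_{j+1}})\qquad\text{if }\textstyle\sum_{i\ge j-1}\norm{y_i}^2\le4.\label{eq:rho2}
\end{align}

\textbf{Step 4: The gradient is large before the last block.}
\emph{Let $x\in\spn\mathcal Z$ with $x_M=0$. Suppose that $\supp x$ contains keys of at most $Q$ children of each node. Then $\norm{\nabla\tilde f(x)}>\gamma^3$.}

Suppose otherwise. Let $j$ be the last block with $\norm{\Pi_jy_j}>1/2$, or $j=0$ if there is none. Then $j<M$. Put $\hat y=\Pi_jy_j/\norm{\Pi_jy_j}$, or $\hat y=y_0$ if $j=0$. By \eqref{eq:psi} and \eqref{eq:rho1}, $y_j=\hat y+\mathcal O(\gamma)$.

Let $t_i=(\sum_{i'\ge j+i}\norm{y_{i'}}^2)^{1/2}$. By \eqref{eq:empty} and \eqref{eq:rho1}, $t_i\le\gamma^3+C\gamma t_{i-1}$ for $i\ge1$. Also $t_0\le\norm{y_j}+t_1$. For small $\gamma$, it follows that
\[
t_0\le2,\qquad t_1=\mathcal O(\gamma),\qquad t_2=\mathcal O(\gamma^2).
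\]
So \eqref{eq:rho2} applies to all blocks after $j$, and $\rho_{j+1}=\nabla_2H_{j+1}(\hat y,0)+\mathcal O(\gamma)$. Block $j$ is not a $Y$ block, so there are two cases.

Suppose that $H_{j+1}$ is a cone coupling. By Lemma~\ref{lem:cone}(b), $\supp\hat y\subseteq\supp x$. By parts (a) and (c), $\nabla_2H_{j+1}(\hat y,0)$ lies in $\mathcal C_{j+1}$ and has norm at least $1/8$. Let $\omega$ be its direction. Then \eqref{eq:empty} gives
\[
\ip{\omega,\nabla_{x_{j+1}}\tilde f}\le-\gamma/8+\mathcal O(\gamma^2).
\]

Suppose that $H_{j+1}$ is a sampling coupling. Then $\hat y=\sum_va_ve_{v,J}$ with $a\ge0$ and $\norm a=1$. Since $\nabla\Psi_{j+1}$ is the identity, $y_{j+1}=\gamma\sum_va_vu_v+\mathcal O(\gamma^2)$. Applying \eqref{eq:rho2} to the gate that follows gives $\rho_{j+2}=0.1\gamma\sum_va_vo_{v,0}+\mathcal O(\gamma^2)$. Pick a child $v'$ of each $v$, and let $\omega=\sum_va_vz_{v',0}/\norm{z_{v',0}}$. This is a unit vector in $\mathcal C_{j+2}$. By \eqref{eq:kappa} and \eqref{eq:empty},
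\[
\ip{\omega,\nabla_{x_{j+2}}\tilde f}\le-\gamma^2/20+\mathcal O(\gamma^3).
\]

For small $\gamma$, both cases contradict $\norm{\nabla\tilde f(x)}\le\gamma^3$. We fix such a $\gamma$, small enough also that $\nabla\tilde f$ is $\frac1{2\gamma}$-Lipschitz.

\textbf{Step 5: What a gradient reveals.}
A set $S\subseteq\mathcal Z$ \emph{reaches} a node if the node is the root, or if $S$ contains a sample or key of that node or of a descendant. A nonempty ticket set $b$ is \emph{sufficient} for a node $v$ of depth $k$ if $\Ls^*_{h_k}(\Sigma_v;m(b))\le\epsilon^2$.

For $x\in\spn\mathcal Z$, let $b_v(x)=\{\tau:s_{v,\tau}\in\supp x\}$. Given a ticket $\tau$ and a prefix $P$, let $S(x,\tau,P)$ consist of
\begin{itemize}
\item the elements of $\supp x$;
\item the sample $s_{v,\tau}$ and all keys of $v$, where these exist, for each node $v$ reached by $\supp x$;
\item all keys of the child $(v,b_v(x),P)$, for each $v$ such that $b_v(x)$ is sufficient for $v$. We say that this child is \emph{created}.
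\end{itemize}
We claim that
\begin{equation}\label{eq:tangent}
\dist\big(\nabla\tilde F_\tau(x),\ \spn S(x,\tau,P)\big)\le C\beta .
\end{equation}
The gradients of the cutoffs $\Theta_j$ are combinations of the blocks of $x$, so they lie in $\spn\supp x$. By Lemma~\ref{lem:cone}(b), so do the gradients of the $\Psi_j$ and of the cone couplings. A sampling coupling contributes multiples of $s_{v,\tau}$ and of $e_{v,J}=z_{v,J}$. Their coefficients vanish unless $\supp x$ reaches $v$.

It remains to treat a gate with $\chi_v>0$. We show that $S(x,\tau,P)$ contains all keys of some child $v'$ of $v$. This is clear if $\supp x$ contains a key of a child. Otherwise $\theta_v=0$, and $y_v$ is a combination of the samples with tickets in $b=b_v(x)$. Since $\chi_v>0$, the coefficients sum to more than $0.9\norm{y_v}$. Rescale them to sum to one, and let $w_n$ be the total coefficient of client $n$. By \eqref{eq:xi} and the Cauchy--Schwarz inequality,
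\[
1+\frac{h_k^2}{\epsilon^2}(w-\bar w)^\top\Sigma_v(w-\bar w)+\varsigma^2\sum_{n:\,m(b)_n>0}\frac{w_n^2}{2m(b)_n}<\frac1{0.81}<\frac32 .
\]
Hence $b$ is sufficient, and a child is created.

The gradient of $\frac12\chi_v^2$ is a multiple of $y_v$ plus multiples of $u_v$ and $o_{v,0}$ of size $\mathcal O(\chi_v)$. These two unit vectors are within $\kappa_0^{-1/2}$ of multiples of $z_{v',-1}$ and $z_{v',0}$. The errors for different nodes are orthogonal, and $\Theta_j^2\sum_v\chi_v^2\le9$ for each gate. The total error is at most $C\sqrt{K'/\kappa_0}$, so \eqref{eq:kappa} gives \eqref{eq:tangent}.

\textbf{Step 6: Embedding and stochastic gradients.}
Choose $R\ge1$ so large that $\norm{\nabla\tilde F_n(0)}\le R$ for all $n$, and $\ip{\nabla\tilde f(x),x}\ge\norm x$ whenever $\norm x\ge R/2$. This is possible because $\nabla\tilde f(x)$ differs from $(x_j/\lambda_j)_j$ by a bounded vector. For a linear isometry $U:\mathcal H\to\mathbb R^D$, put
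\[
\varphi(x)=\Gamma(\norm x^2/R^2)\,x,\qquad x'=U^\top\varphi(x),\qquad F_n^U(x)=\tilde F_n(x')+C_1(\norm x-R)_+^2 ,
\]
where $C_1$ is a large absolute constant. We have $\norm{x'}\le3R$ and $\norm{\nabla\tilde F_n(x')}\le CR$. The Jacobian $\nabla\varphi$ is bounded by $C$ and is $C/R$-Lipschitz. Hence \eqref{eq:smooth} and the first bound in \eqref{eq:het} hold for the $F_n^U$ and their average $f^U$. Moreover,
\begin{equation}\label{eq:embed}
\norm{\nabla f^U(x)}\ge\tfrac12\min\{1,\norm{\nabla\tilde f(x')}\}.
\end{equation}
Indeed, for $\norm x\ge2R$, the gradient of the last term dominates. For $\norm x<2R$, the gradient is $U\nabla\tilde f(x')+\mu x$ with $\mu\ge0$, and $\mu=0$ if $\norm x\le R$. If $\norm{x'}\ge R/2$, its component along $Ux'$ is at least one. Otherwise, its part orthogonal to the range of $U$ has norm at least $\mu\norm{x'}$, and its part in that range has norm at least $\norm{\nabla\tilde f(x')}-\mu\norm{x'}$.

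Let $[x']$ be obtained by projecting $x'$ onto $\spn\mathcal Z$ and rounding each coefficient toward zero on a fixed grid. For a fine enough grid, and then a small enough $\eta>0$, every $S\subseteq\mathcal Z$ satisfies
\begin{equation}\label{eq:round}
\dist(x',\spn S)\le\eta\quad\Longrightarrow\quad\supp[x']\subseteq S\ \text{ and }\ \norm{x'-[x']}\le\min\{\beta,\gamma^4\}.
\end{equation}

A query to client $n$ in round $t$ draws a uniform ticket $\tau$ of that client and an independent Bernoulli variable $\mathsf B$ with mean $\alpha/(3Q)$. It uses the prefix $P=A_{\le t}$, or the empty prefix if the test ignores prefixes. If $\norm{x'-[x']}>\beta$, let $\tilde g=\nabla\tilde F_n(x')$. Otherwise, let $g^\circ$ be the projection of $\nabla\tilde F_\tau([x'])$ onto $\spn S([x'],\tau,P)$, and let
\[
\tilde g=g^\circ+\frac{3Q\,\mathsf B}{\alpha}\big(\nabla\tilde F_n(x')-\E_\tau g^\circ\big).
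\]
The answer is $\nabla\varphi(x)^\top U\tilde g$ plus the gradient of $C_1(\norm x-R)_+^2$. It is unbiased for $\nabla F_n^U(x)$. By \eqref{eq:smooth}, \eqref{eq:het} and \eqref{eq:tangent}, the vector in parentheses has norm at most $C\beta$. The variance is therefore at most $CJ\varsigma^2+C\beta^2Q/\alpha\le CJ\varsigma^2$. Since $\norm{x'}\le3R$, the vector $g^\circ$ ranges over a finite set that does not depend on $U$ or $D$.

\textbf{Step 7: Progress requires passing the test.}
Draw $U$ uniformly, and draw the ticket and the Bernoulli variable of every query in advance. With probability at least $1-2\alpha/3$, all tickets are distinct and all Bernoulli variables are zero. Condition on such values, on the schedule, and on the random bits of the algorithm.

Write $q'\prec q$ if the slot of query $q'$ precedes that of query $q$. Treat the output as a last query that follows all others. Query $q$ at the point $x_q$ \emph{issues} the set $S([x'_q],\tau_q,P_q)$. Let $S_q$ be the union of the sets issued by the queries $q'\prec q$. We claim that for large $D$, with probability at least $1-\alpha/3$,
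\begin{equation}\label{eq:span}
\dist(x'_q,\spn S_q)\le\eta\qquad\text{for all }q.
\end{equation}
Fix $q$, and fix hypothetical values of $g^\circ$ for all $q'\prec q$. Let $V$ be their span. If these values are used as $\tilde g$, then the resulting point $x_q$ is a function of the restriction $U|_V$, because $\prec$ is transitive. Given $U|_V$, the isometry maps each unit vector orthogonal to $V$ to a uniform unit vector orthogonal to $UV$. Thus
\[
\E\dist^2(x'_q,V)\le\frac{9R^2\dim\mathcal H}{D-\dim\mathcal H}.
\]
The number of choices of $q$ and of hypothetical values is bounded independently of $D$. By Markov's inequality and a union bound, for large $D$, all these distances are at most $\eta$ with probability at least $1-\alpha/3$. On this event, induction along $\prec$ and \eqref{eq:round} show that every actual answer has $\tilde g=g^\circ$, and that \eqref{eq:span} holds.

On the event \eqref{eq:span}, we have $\supp[x'_q]\subseteq S_q$ for all $q$. Two facts follow.
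\begin{enumerate}
\item[(i)] If $S_q$ reaches a node $(v,b,P)$, then this node was created at some $q'\prec q$. In particular, $b$ is sufficient for $v$, $P=P_{q'}$, and $s_{v,\tau}\in S_{q'}$ for all $\tau\in b$.
\item[(ii)] If $s_{v,\tau}\in S_q$, then $\tau$ is the ticket of a unique query $q_\tau$, we have $q_\tau\prec q$, and $S_{q_\tau}$ reaches $v$.
\end{enumerate}
To prove either one, take a minimal $q'\prec q$ whose issued set reaches the node, or contains the sample. By minimality, $S_{q'}$ does not do so, and hence neither does $\supp[x'_{q'}]$. The definition of the issued set leaves only the stated possibility.

Let $q$ be the output. Suppose that $S_q$ reaches a leaf, with ticket sets $b_0,\dots,b_{K'-1}$ on its path. By (i) and (ii), each $b_k$ is sufficient, and $q_{\tau'}\prec q_\tau$ for all $\tau'\in b_{k-1}$ and $\tau\in b_k$. Each slot holds two queries, so the slots of $\{q_\tau:\tau\in b_k\}$ contain a poll $B_k$ with count vector $m(b_k)$. These polls form a chain. If prefixes are used, then by (i) and (ii) the prefix stored with $b_k$ includes all rounds of $B_k$. Hence \eqref{eq:acc} holds, and the schedule passes the test.

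If the schedule does not pass, then no leaf is reached, so the last block of $[x'_q]$ is zero. Each query creates at most one child of each node, so Step~4 applies to $[x'_q]$. By \eqref{eq:round} and \eqref{eq:embed}, the output satisfies $\norm{\nabla f^U(\hat x)}>\gamma^3/4$. The exceptional events have total probability at most $\alpha$. By averaging, there is a fixed $U$ with
\[
\Pr\{\norm{\nabla f^U(\hat x)}\le\gamma^3/4\}\le\Pr\{\mathcal A\text{ passes the test}\}+\alpha .
\]

\textbf{Step 8: Rescaling.}
Let the absolute constant $C_2$ bound the Lipschitz constants of the $\nabla F_n^U$. Put $\epsilon_0=c_0\epsilon/\sqrt J$ and
\[
F_n(x)=\frac{C_2\epsilon_0^2}{L}\,F_n^U\Big(\frac{Lx}{C_2\epsilon_0}\Big),
\]
with the stochastic gradients scaled accordingly. An algorithm for these objectives is an algorithm for the $F_n^U$, and all gradients are multiplied by $\epsilon_0$. Each $\nabla F_n$ is $L$-Lipschitz. The initial gap, the divergence and the variance are at most $Cc_0^2\F$, $Cc_0d$ and $Cc_0^2\sigma^2$, respectively. For a small absolute constant $c_0$, this is an instance with the required property. \qed

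\subsection{Proof of Theorems~\ref{thm:an} and~\ref{thm:on}}\label{app:main}

\textbf{Upper bounds.} If $\R_p=L\F$, output $0$, which satisfies $\norm{\nabla f(0)}^2\le2L\F$. Otherwise, take $K$ with $\epsilon^2=L\F/K\le\R_p$, and a $p$-plan whose value in \eqref{eq:game} is at most $2\R_p$. Since $K\le IT$, we have $1+\log_2K\le J$.

Run Algorithm~\ref{alg} with this plan, and output anything if the chain is incomplete. The chain condition ensures that $x_k$ can be computed in every slot of $B_k$. In the online model, all slots after round $t_{k-1}$ work on poll $k$ until the rule ends it.

Let $\Delta_n=\nabla F_n(x_k)-\nabla F_n(x_{k-\ell_k})$, or $\Delta_n=\nabla F_n(x_0)$ if $k=0$. Let $\bar\Delta$ be their average, and let $e_k=\sum_nw_{k,n}\hat\Delta_n-\bar\Delta$. Put $\Delta^\circ=\bar\Delta$ if $h_k=d$, and $\Delta^\circ=0$ otherwise. Then $\norm{\Delta_n-\Delta^\circ}\le2h_k$, and
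\[
\sum_nw_{k,n}\Delta_n-\bar\Delta=\sum_n\Big(w_{k,n}-\frac1N\Big)(\Delta_n-\Delta^\circ).
\]
In either model, the distribution of $x_0,\dots,x_k$ given the schedule and the whole chain depends only on $\V_k$. The conditional expectation of the Gram matrix of the vectors $\Delta_n-\Delta^\circ$ is therefore $4h_k^2\Sigma(\V_k)$ for some analyst $\Sigma$. The noise adds a variance of at most $2\sigma^2\sum_nw_{k,n}^2/m_{k,n}$. Hence
\[
\E\sum_{k<\hat K}\ell_k\norm{e_k}^2\le4\,\E\sum_{k<\hat K}\ell_k\Ls_{h_k}(\Sigma(\V_k);m_k,w_k)\le8KJ\,\R_p .
\]

On a complete chain, $G_j-\nabla f(x_j)$ is the sum of the $e_k$ with $k\le j<k+\ell_k$. There are at most $J$ such indices, so
\[
\sum_{j<K}\norm{G_j-\nabla f(x_j)}^2\le J\sum_{k<K}\ell_k\norm{e_k}^2 .
\]
Smoothness gives
\[
f(x_{j+1})\le f(x_j)-\frac\epsilon L\Big(\norm{\nabla f(x_j)}-2\norm{G_j-\nabla f(x_j)}\Big)+\frac{\epsilon^2}{2L}.
\]
Summing over $j$ and using the Cauchy--Schwarz inequality, we obtain
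\[
\E\big[\mathbf 1_{\{\hat K=K\}}\norm{\nabla f(\hat x)}\big]\le\tfrac32\epsilon+2J\sqrt{8\R_p}\le8J\sqrt{\R_p}.
\]
Markov's inequality proves (a) in both models.

\textbf{Lower bounds.} Let $K$ be the smallest power of two with $\epsilon^2:=L\F/K<\R_p$. Then $K\ge2$, $\epsilon^2\ge\R_p/2$, and $\delta_p^2(K)\ge\R_p>\epsilon^2$. Since $\R_p\ge L\F/(IT)$, we also have $K\le2IT\le2^J$. Take the analyst of Lemma~\ref{lem:dual}. By Proposition~\ref{prop:sim}, it suffices to give a test that satisfies its size conditions and is passed with probability less than $p$.

In the announced model, the analyst is itself such a test, with $K'=K$ and no dependence on prefixes. To see this, apply Lemma~\ref{lem:dual} to a rule that picks a complete chain of accurate polls whenever one exists, and the empty chain otherwise.

In the online model, consider the greedy rule that ends each poll in the first round $t_k$ in which it is accurate. By Lemma~\ref{lem:dual}, it is complete with probability less than $p$. Define a test with $2K$ stages as follows.
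\begin{itemize}
\item Stage $2k$ has the parameters $\ell_k$ and $h_k$. It runs the greedy rule on the prefix $P$. If at least $k$ polls end, it uses the matrix $\Sigma(\V_k)$. Otherwise it uses the zero matrix.
\item Stage $2k+1$ has $\ell=2$, $h=2\epsilon\le d$, and the identity matrix.
\end{itemize}
The size conditions hold. In an odd stage, a poll with only one client has $\Ls^*\ge4\epsilon^2(1-1/N)>\epsilon^2$. So an accurate poll there contains two different clients.

Suppose that the schedule passes with the chain $B'_0,\dots,B'_{2K-1}$. We show by induction that $t_k$ exists and is at most the last round of $B'_{2k}$. For $k\ge1$, the poll $B'_{2k-1}$ contains two clients, so it has a slot in a round strictly after all rounds of $B'_{2k-2}$. Thus $B'_{2k}$ lies in rounds after $t_{k-1}$, and its matrix is $\Sigma(\V_k)$. Both statements also hold for $k=0$. Since $\Ls^*$ is non-increasing in the counts, greedy poll $k$ is accurate by the last round of $B'_{2k}$. Passing therefore implies that the greedy rule is complete. \qed

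\subsection{Proof of Corollary~\ref{cor}}

\textbf{A plan.} Let $H$ be the largest power of two with $H\le\max\{1,(N/W)^{1/3}\}$, and let $K=H\,2^{\lfloor\log_2(E/2)\rfloor}$. Then $K\ge cK_*$. We use the epochs in pairs, always with uniform weights on the polled clients.

The first epoch of a pair forms one poll, whose index is a multiple of $H$. Its loss $\Ls$ is at most $\sigma^2/I$. The next $H-1$ polls have $\ell_k<H$ and $\sum\ell_k^2=H(H-1)/2$. For the second epoch, choose this many clients uniformly among those not chosen since the last reshuffle. Assign them to these polls in order of appearance, giving poll $k$ all the slots of $\ell_k^2$ clients. This requires no knowledge of future rounds.

If $H\ge2$, at most $WH^2/2\le N/(2H)$ clients are chosen between reshuffles. The chosen sets are disjoint and independent of the permutation, so their internal orders are independent and uniform. Given $\V_k$, the clients of poll $k$ are thus a uniform sample without replacement from a set that omits at most a fraction $1/(2H)$ of the population. For vectors in the unit ball, the sample mean has bias at most $1/H$ and variance at most $1/\ell_k^2$.

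It follows that this plan has value at most $2L\F/K+\sigma^2/I\le CL\F/K_*$ in the announced game. The upper bound argument of Section~\ref{app:main} gives (a).

\textbf{A test.} Now let $H$ be the smallest power of two with $H\ge C_3(1+(N/W)^{1/3})$, where $C_3$ is a large absolute constant. Every stage has $\ell_k=H$ and $h_k=H\epsilon$. We describe a \emph{module} of at most $4256W$ stages that cannot be passed within the $W$ epochs of one permutation.

\emph{Marking.} If $N\ge512W$, put $b=\lfloor(N/(512W))^{2/3}\rfloor$. Each of the first $256W$ stages marks a batch of $b$ clients. Let $V$ be the set of unmarked clients, so that $|V|\ge N/2$. The stage uses $\Sigma=\frac12(\mathbf 1_V\mathbf 1_V^\top+\operatorname{diag}\mathbf 1_V)$.

Suppose that a poll contains fewer than $b$ clients of $V$. Let $a\ge1/4$ be the fraction of the population that lies in $V$ and is not polled. Let $t$ be the sum of $w_n-1/N$ over the polled clients of $V$. The loss is at least
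\[
\frac{H^2\epsilon^2}{2}\Big((t-a)^2+\frac{t^2}{b}\Big)\ge\frac{H^2\epsilon^2a^2}{2(b+1)}\ge\frac{H^2\epsilon^2}{64b}>\epsilon^2 .
\]
So an accurate poll contains $b$ unmarked clients, and we mark the $b$ lowest-numbered ones. Let $\mathcal U$ be the final set of marked clients. If $N<512W$, we skip the marking and let $\mathcal U$ be the first $16\lfloor N/16\rfloor$ clients. In both cases, $|\mathcal U|\ge cN/(1+(N/W)^{1/3})$.

\emph{Candidates.} Suppose that the module is passed within the epochs of one permutation. Cut the permutation into $16$ arcs, each containing $|\mathcal U|/16$ members of $\mathcal U$. This cuts the $W$ epochs into $16W$ periods.

If there was marking, at most $16W$ marking polls meet more than one period. Call their batches bad. Together they contain at most $|\mathcal U|/16$ clients. Let $\mathcal U_i$ be the union of the bad batches and of the other batches that lie in arc $i$. If there was no marking, let $\mathcal U_i$ be the part of $\mathcal U$ in arc $i$.

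In both cases, $\mathcal U_i$ contains the members of $\mathcal U$ in arc $i$, and $|\mathcal U_i|\le|\mathcal U|/8$. The test does not know the tuple $(\mathcal U_1,\dots,\mathcal U_{16})$. However, it can list at most $\max\{17^{256W},16^{512W}\}\le2^{2048W}$ candidate tuples that obey this size bound and include the true one.

\emph{Probing.} The remaining $4000W$ stages use weighted majority \cite{lw}. Each candidate starts with weight one and pointer $i=1$. It \emph{predicts} the clients in its set $\mathcal U_i$, with the index read modulo $16$. Let $V$ be the set of clients in $\mathcal U$ that are predicted by at most a quarter of the total weight. By Markov's inequality, $|V|\ge|\mathcal U|/2$. The stage uses $\Sigma=\mathbf 1_V\mathbf 1_V^\top$.

A poll that misses $V$ has loss at least $H^2\epsilon^2|V|^2/N^2>\epsilon^2$. So an accurate poll contains a client of $V$, and we take the lowest-numbered one. Candidates that predicted this client double their weight. The others advance their pointer by one.

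The total weight grows by a factor of at most $5/4$ per stage. The selected clients are polled in non-decreasing periods. The true candidate predicts the selected client whenever its pointer equals that period, so its pointer never exceeds the current period. It therefore advances at most $16W$ times. After $k$ accurate probing stages,
\[
2^{k-16W}\le2^{2048W}(5/4)^k ,
\]
which fails for $k=4000W$.

Thus every passed module has slots on both sides of a reshuffle. There are only $E/W-1$ reshuffles, so no schedule passes $E/W$ consecutive modules. This test has $K'\le4256E$ stages. Take $K=K'H\le CK_*$ and $\epsilon^2=L\F/K$. For $N\ge C$, we have $H\le N\le2^J$ and $H^2\epsilon^2\le NL\F\le d^2$. Proposition~\ref{prop:sim} gives (b). \qed

\end{document}
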